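\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

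\title{A Riemannian Local Game Method for Computing\\ the Projection Robust Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection robust Wasserstein (PRW) distance compares two distributions through the $k$-dimensional projection that separates them most. Computing it is a nonconvex max-min problem over the Stiefel manifold. For $n$ points in $\br^d$ and fixed $k$, the Riemannian block coordinate descent (RBCD) method of Huang, Ma and Lai finds an $\epsilon$-stationary point in $O(n^2d\log(n)\epsilon^{-3})$ operations. Later Riemannian methods have the same exponent, and accelerated methods for Euclidean minimax problems have exponent $5/2$. We propose a Riemannian local game (RLG) method. Each of its iterations solves one convex-concave game, whose solution is either a long ascent step or a correction that leads to a stationary point. We prove that $O(\log(n)\epsilon^{-5/3})$ games suffice. A deterministic first-order implementation takes $O(\log(n)\epsilon^{-7/3})$ closed-form steps, none of higher order of cost than an RBCD iteration. For fixed $k$, a cutting plane implementation takes $n^2d\,\epsilon^{-5/3}(n/\epsilon)^{o(1)}$ operations. In both cases the objective value of the output is at least that of the initial subspace, up to $\epsilon$.
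\end{abstract}

\section{Introduction}

Optimal transport (OT) is a standard way to compare probability distributions, but the number of samples needed to estimate the Wasserstein distance is in general exponential in the dimension. Paty and Cuturi \cite{paty} and Niles-Weed and Rigollet \cite{niles} therefore suggested comparing the distributions after the least favorable low-dimensional projection. The resulting quantity is the projection robust Wasserstein (PRW) distance. This paper is about the cost of computing it.

Let $\mu_n=\sum_{i=1}^n r_i\delta_{x_i}$ and $\nu_n=\sum_{j=1}^n c_j\delta_{y_j}$ be probability measures on $\br^d$, with $n\ge2$. Put $z_{ij}=x_i-y_j$ and $C_{ij}=\|z_{ij}\|^2$. Let $\Sigma$ be the set of nonnegative $n\times n$ matrices whose entries sum to one. With $B\pi=(\pi\one,\pi^\top\one)$ and $b=(r,c)$, the transport plans form the polytope $\Pi=\{\pi\in\Sigma: B\pi=b\}$. The squared PRW distance is
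\begin{equation}\label{PRW}
\max_{U\in\M}\ p(U),\qquad p(U):=\min_{\pi\in\Pi}f(\pi,U),\qquad f(\pi,U):=\sum_{i,j}\pi_{ij}\|U^\top z_{ij}\|^2,
\end{equation}
where $\M=\{U\in\br^{d\times k}:U^\top U=I\}$ is the Stiefel manifold. As \eqref{PRW} is nonconvex, one looks for an $\epsilon$-stationary point: a pair $(\hat\pi,\hat U)$ such that $\hat\pi$ is an $\epsilon$-optimal plan for $\hat U$ and the Riemannian gradient of $f(\hat\pi,\cdot)$ at $\hat U$ has norm at most $\epsilon$.

Lin et al.\ \cite{lin} gave the first guarantee of this kind, of order $\epsilon^{-12}$. Huang, Ma and Lai \cite{hml} dualized the entropy-regularized inner problem, and alternated Sinkhorn steps with Riemannian gradient steps. Their main theorem states that this method, RBCD, needs
\begin{equation}\label{rbcd}
O\big((n^2dk+dk^2+k^3)\log(n)\,\epsilon^{-3}\big)
\end{equation}
arithmetic operations. To our knowledge no smaller exponent has been stated for \eqref{PRW}. The exponent $3$ recurs in the PRW method of Jiang and Liu \cite{jiang}, and in recent methods for general minimax problems on manifolds \cite{rada,cdw}.

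More is known in Euclidean space. A game-stationary point of a smooth nonconvex-concave problem can be found with about $\epsilon^{-5/2}$ gradient evaluations \cite{ljj,olr,km,zxs,ldhc}, and this is optimal for deterministic first-order methods on that class \cite{pzl}. If stationarity is measured by the Moreau envelope, the optimal number of Hessian evaluations is of order $\epsilon^{-18/7}$ \cite{guo}. Among methods that solve a subproblem in each iteration, the prox-linear method needs $O(\epsilon^{-2})$ convex subproblems \cite{dp}, and the barrier method of Hinder and Ye \cite{hy} reaches an approximate Fritz John point with $O(\epsilon^{-7/4})$ trust-region subproblems. We show that for \eqref{PRW} a first-order method can go below $5/2$, and a method with convex subproblems below $7/4$. This is consistent with the lower bounds just quoted, which concern black-box classes and other stationarity measures. We use that $f$ is linear in $\pi$, that it has a Lipschitz Hessian in $U$, and that the optimality of $\hat\pi$ is measured by its cost.

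\paragraph{Our contributions.} The bounds below assume $\|C\|_\infty=1$. In general, replace $\epsilon$ by $\epsilon/\|C\|_\infty$. Nothing else is assumed about the data.
\begin{enumerate}
\item We replace the nonconcave second-order model of the regularized problem by a convex-concave \emph{local game}. The resulting RLG method finds an $\epsilon$-stationary point after $O(\log(n)\epsilon^{-5/3})$ games (Theorem \ref{thm:outer}).
\item We solve each game in $O(\epsilon^{-2/3})$ closed-form steps. The total cost is $O((n^2k+ndk+dk^2)\log(n)\epsilon^{-7/3})$, which improves \eqref{rbcd} by a factor of order at least $\epsilon^{-2/3}$ for all $n,d,k$ (Theorem \ref{thm:arith}).
\item With a cutting plane solver for the games, the exponent of the total cost drops to $5/3$. For fixed $k$ the cost is $n^2d\,\epsilon^{-5/3}(n/\epsilon)^{o(1)}$ (Theorem \ref{thm:cp} and Corollary \ref{cor:cp}).
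\item Each of these results includes the guarantee $p(\hat U)\ge p(U^0)-\epsilon$ for an arbitrary initial point $U^0$. We show that some such guarantee is needed: stationarity alone can be reached with $O(1/\epsilon)$ OT problems, by a method that \emph{decreases} $p$ (Proposition \ref{prop:down}).
\end{enumerate}

Several ingredients come from earlier work. The potential function and the rounding argument are those of \cite{hml}, which builds on \cite{awr}. The alternative between a direction of uniform ascent and a small average of nearby gradients goes back to Goldstein \cite{gold}, and was combined with second-order smoothness in \cite{cmo}. For unconstrained functions with Lipschitz third derivatives, the exponent $5/3$ is attained by a first-order method \cite{cdhs} and $4/3$ by cutting planes \cite{hinder}. Those results do not give our rates, because entropic smoothing makes that Lipschitz constant of order $\epsilon^{-3}$. Our first-order solver uses the extrapolation of \cite{cp}. It also weights the multipliers by the current marginals, an idea taken from area convexity \cite{sherman,jst,jjst}.

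\paragraph{Organization.} Section \ref{sec:prel} collects the geometric estimates. Section \ref{sec:alg} describes RLG, and Section \ref{sec:conv} analyzes it. Section \ref{sec:cp} treats the cutting plane variant, and Section \ref{sec:con} concludes.

\section{Preliminaries on Riemannian Optimization}\label{sec:prel}

Dividing the data by $\|C\|_\infty^{1/2}$ divides $f$ by $\|C\|_\infty$. We therefore assume from now on that $\|z_{ij}\|\le1$ and $0<\epsilon\le1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Arithmetic, square roots, $\exp$ and $\log$ have unit cost.

We give $\M$ the metric induced by the Frobenius inner product \cite{ams}. Since $f(\pi,U)$ depends only on the range of $U$, we move only in the \emph{horizontal space} $\Hor_U=\{\xi\in\br^{d\times k}:U^\top\xi=0\}$. The retraction $\Retr_U(\xi)$ is the orthonormal factor in the QR decomposition of $U+\xi$. For $\sigma\in\br^{n\times n}$ and $\xi\in\Hor_U$, define
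\[
V_\sigma=\sum_{i,j}\sigma_{ij}z_{ij}z_{ij}^\top,\qquad
G_\sigma=2(I-UU^\top)V_\sigma U,\qquad
Q_\sigma\xi=2(I-UU^\top)V_\sigma\xi-2\xi\,U^\top V_\sigma U .
\]
Both $G_\sigma$ and $Q_\sigma\xi$ lie in $\Hor_U$. As $U^\top V_\sigma U$ is symmetric, $G_\sigma$ is the Riemannian gradient $\grad_Uf(\sigma,U)$.

\begin{proposition}\label{prop:geo}
Let $U\in\M$ and $\sigma\in\br^{n\times n}$. The operator $Q_\sigma$ is self-adjoint on $\Hor_U$, and
\begin{equation}\label{norms}
|f(\sigma,U)|\le\|\sigma\|_1,\qquad \|G_\sigma\|_F\le\|\sigma\|_1,\qquad \|Q_\sigma\|_{\rm op}\le2\|\sigma\|_1 .
\end{equation}
If $\pi\in\Sigma$, $\xi\in\Hor_U$ and $\|\xi\|_F\le1/2$, then
\begin{align}
\big|f(\pi,\Retr_U(\xi))-f(\pi,U)-\ip{G_\pi}{\xi}-\tfrac12\ip{Q_\pi\xi}{\xi}\big|&\le3\|\xi\|_F^3,\label{taylor}\\
\|\grad_Uf(\pi,\Retr_U(\xi))\|_F&\le\|G_\pi+Q_\pi\xi\|_F+2\|\xi\|_F^2.\label{gradexp}
\end{align}
\end{proposition}

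\begin{proof}
By linearity it is enough to prove the first part when $V_\sigma=zz^\top$ with $\|z\|\le1$ and $\|\sigma\|_1=1$. The bound on $f$ is clear, and $\|G_\sigma\|_F=2\|(I-UU^\top)z\|\,\|U^\top z\|\le\|z\|^2$. The operator $Q_\sigma$ is the difference of two positive semidefinite operators on $\Hor_U$, each of norm at most $2$.

Now put $s=\|\xi\|_F$, $V=V_\pi$, $W=U+\xi$, $J=\xi^\top\xi$ and $K=(W^\top W)^{-1}=(I+J)^{-1}$. Write $W^\top VW=S_0+S_1+S_2$ with $S_0=U^\top VU$, $S_1=U^\top V\xi+\xi^\top VU$ and $S_2=\xi^\top V\xi$. Since $V\succeq0$ and $\Tr V\le1$, these matrices have nuclear norms at most $1$, $2s$ and $s^2$. From $K=I-JK=I-J+J^2K$ we get
\begin{align*}
f(\pi,\Retr_U(\xi))=\Tr(KW^\top VW)&=\Tr S_0+\Tr S_1+\Tr(S_2-JS_0)\\
&\quad+\Tr(J^2KS_0)-\Tr\big(JK(S_1+S_2)\big).
\end{align*}
The first three terms are $f(\pi,U)$, $\ip{G_\pi}{\xi}$ and $\frac12\ip{Q_\pi\xi}{\xi}$. The rest is at most $2s^3+2s^4\le3s^3$ in absolute value.

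Finally, $\Retr_U(\xi)=WT$ for some $T$ with $\|T\|_{\rm op}\le1$, because $W^\top W\succeq I$. Let $P$ be the orthogonal projector onto the range of $W$. For every $k\times k$ matrix $\Lambda$, the left side of \eqref{gradexp} equals $2\|(I-P)VWT\|_F\le2\|VW-W\Lambda\|_F$. The choice $\Lambda=U^\top VW$ gives $2(VW-W\Lambda)=G_\pi+Q_\pi\xi-2\xi U^\top V\xi$, and \eqref{gradexp} follows.
\end{proof}

\section{A Riemannian Local Game Algorithm for Computing the PRW}\label{sec:alg}

Let $H(\pi)=-\sum_{ij}\pi_{ij}\log\pi_{ij}$. All parameters are determined by $n$ and $\epsilon$:
\begin{equation}\label{param}
\theta=\min\Big\{\frac1{64},\frac{\epsilon^{1/3}}4\Big\},\qquad
\eta=\frac{\theta^3}{2\log n},\qquad \rho=\frac\eta\theta,\qquad \tau=\frac\eta{\theta^2},\qquad \gamma=\eta\theta^2 .
\end{equation}
Here $\eta$ is the regularization weight, $\rho$ the radius of a step, $\tau$ the inner step size, and $\gamma$ the progress required of an iteration. Since $\eta\le\theta^3$, we have
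\begin{equation}\label{rel}
0\le\eta H\le\theta^3\ \text{on }\Sigma,\qquad \rho=\theta\tau\le\theta^2,\qquad \gamma=\rho\theta^3\le\theta^5,\qquad
\theta\rho^2\le\gamma,\qquad \frac{\rho^4}\eta=\frac{\rho^3}\theta\le\gamma .
\end{equation}

\paragraph{The potential.} Let $\X$ be either $\Sigma$ or $\Pi$. The first-order method uses $\X=\Sigma$, and the other choice is needed only in Section \ref{sec:cp}. For $w\in\br^{2n}$, set
\[
L(\pi,U,w)=f(\pi,U)-\eta H(\pi)+\ip{w}{B\pi-b},\qquad \Phi(U,w)=\min_{\pi\in\X}L(\pi,U,w).
\]
An \emph{anchor} of $(U,w)$ is a matrix $\pi^\circ\in\X$ with $L(\pi^\circ,U,w)\le\Phi(U,w)+\gamma$. When $\X=\Sigma$, the function $\Phi$ is the objective of \cite{hml} up to sign and scaling, and we always take the exact minimizer as the anchor:
\begin{equation}\label{gibbs}
\pi^\circ_{ij}\ \propto\ \exp\big(-(\|U^\top z_{ij}\|^2+w_i+w_{n+j})/\eta\big).
\end{equation}

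\paragraph{The local game.} Fix $(U,w)$ and an anchor $\pi^\circ$, and put $Q=Q_{\pi^\circ}$. Steps are taken in
\[
\SCal=\{(\xi,\omega)\in\Hor_U\times\br^{2n}:\ \|\xi\|_F\le\rho,\ \|\omega\|_\infty\le\rho\}.
\]
We write its elements as $v=(\xi,\omega)$, $v'=(\xi',\omega')$, $u=(\zeta,\lambda)$ and $u'=(\zeta',\lambda')$. Define
\begin{gather*}
D(\pi)=L(\pi,U,w)-\Phi(U,w),\qquad \ell(\pi,v)=\ip{G_\pi}{\xi}+\ip{B\pi-b}{\omega},\\
\psi(v)=\min_{\pi\in\X}\big\{\tfrac12D(\pi)+\ell(\pi,v)\big\}.
\end{gather*}
The function $D$ is convex and nonnegative on $\X$, and $\psi$ is concave. We will see that the step $v$ increases $\Phi$ by at least $\psi(v)+\frac12\ip{Q\xi}{\xi}-3\gamma$. This model need not be concave, so we do not maximize it. Instead we give the two arguments of the quadratic form to different players:
\begin{equation}\label{game}
\max_{v\in\SCal}\ \min_{v'\in\SCal}\ \ \psi(v)+\ip{Q\xi'}{\xi}-\theta\,\psi(v').
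\end{equation}
This game is concave in $v$ and convex in $v'$. If its value is large, then an optimal $v$ does well against the particular reply $v'=v/2$, which makes it a good step for the model. If its value is small, then an optimal $\xi'$ acts as a Newton correction: $G_{\bar\pi}+Q\xi'$ is small for some $\bar\pi$. The term $-\theta\psi(v')$ ensures that $\bar\pi$ is still a nearly optimal plan after this correction. The following accuracy is sufficient.

\begin{definition}\label{def:eq}
A tuple $(\bar\pi,v,\bar\pi',v')\in(\X\times\SCal)^2$ is an approximate equilibrium if, for all $u,u'\in\SCal$,
\begin{equation}\label{eq}
\Big[\tfrac14D(\bar\pi)+\ell(\bar\pi,u)-\psi(v)\Big]
+\theta\Big[\tfrac14D(\bar\pi')+\ell(\bar\pi',u')-\psi(v')\Big]
+\ip{Q\xi'}{\zeta}-\ip{Q\xi}{\zeta'}\le\gamma .
\end{equation}
\end{definition}

Algorithm \ref{alg:RLG} takes the step of the first player as long as it makes progress. When it does not, the algorithm takes the step of the second player and stops. The procedure $\Round$ is recalled in Lemma \ref{lem:round}, and $w^0$ is constructed in Lemma \ref{lem:bound}.

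\begin{algorithm}[ht]
\caption{Riemannian Local Game Algorithm (RLG)}\label{alg:RLG}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the measures $\mu_n,\nu_n$, a point $U^0\in\M$, and $\epsilon$. Set the parameters by \eqref{param}.
\STATE Find $w^0$ with $\Phi(U^0,w^0)\ge p(U^0)-2\theta^3$ and an anchor $\pi^\circ_0$. Put $L_0=L(\pi_0^\circ,U^0,w^0)$.
\FOR{$t=0,1,2,\ldots$}
\STATE Compute an approximate equilibrium $(\bar\pi,v,\bar\pi',v')$ at $(U^t,w^t)$ with anchor $\pi^\circ_t$.
\STATE Put $U^{t+1}=\Retr_{U^t}(\xi)$ and $w^{t+1}=w^t+\omega$.
\STATE Compute an anchor $\pi^\circ_{t+1}$ of $(U^{t+1},w^{t+1})$. Put $L_{t+1}=L(\pi^\circ_{t+1},U^{t+1},w^{t+1})$.
\STATE \textbf{if} $L_{t+1}<L_t+\gamma$ \textbf{then} break
\ENDFOR
\STATE \textbf{Output:} $\hat U=\Retr_{U^t}(\xi')$ and $\hat\pi=\Round(\bar\pi,b)$.
\end{algorithmic}
\end{algorithm}

\paragraph{A first-order solver for the game.} Let $\X=\Sigma$. Then $D(\pi)=\eta\KL(\pi\|\pi^\circ)$, where $\KL$ is the Kullback--Leibler divergence. Also $\ell(\pi,v)=\ip{\pi}{Av}-\ip{b}{\omega}$, where
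\[
(Av)_{ij}=2\ip{\xi^\top z_{ij}}{U^\top z_{ij}}+\omega_i+\omega_{n+j}.
\]
The two players run the same iteration, and each sees the other only through a sequence $h^m\in\Hor_U$:
\begin{subequations}\label{inner}
\begin{align}
\pi^{m+1}&\ \propto\ \exp\Big(\frac{\theta^2\log\pi^\circ+96\log\pi^m-4\tau^{-1}A(2v^m-v^{m-1})}{\theta^2+96}\Big),\qquad \pi^{m+1}\in\Sigma,\label{inner1}\\
\xi^{m+1}&=\Proj_{\{\|\cdot\|_F\le\rho\}}\big(\xi^m+\tau(G_{\pi^{m+1}}+2h^m-h^{m-1})\big),\label{inner2}\\
\omega^{m+1}&=\Proj_{[-\rho,\rho]^{2n}}\big(\omega^m+\tau(\one-b\,./\,B\pi^{m+1})\big).\label{inner3}
\end{align}
\end{subequations}
Here $\exp$, $\log$ and the division $./$ act entrywise. Step \eqref{inner3} can be read as a linearized Sinkhorn step.

\begin{algorithm}[ht]
\caption{First-order solver for the local game}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Put $N=\lceil96/\theta^2\rceil$, $\pi^0=\pi'^{\,0}=\pi^\circ$ and $v^0=v^{-1}=v'^{\,0}=v'^{\,-1}=0$.
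\STATE For every $m$, write $h^m=Q\xi'^{\,m}$ and $h'^{\,m}=-Q\xi^m/\theta$.
\FOR{$m=0,\ldots,N-1$}
\STATE Compute $(\pi^{m+1},v^{m+1})$ by \eqref{inner}.
\STATE Compute $(\pi'^{\,m+1},v'^{\,m+1})$ by \eqref{inner} applied to the primed sequences.
\ENDFOR
\STATE \textbf{Output:} the average of $(\pi^m,v^m,\pi'^{\,m},v'^{\,m})$ over $m=1,\ldots,N$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We use the notion of stationarity of \cite[Definition 4.1]{hml}. That paper allows two tolerances $\epsilon_1\ge\epsilon_2$, and its bound is then of order $\epsilon_2^{-3}$. So nothing is lost in the comparison by taking both equal to $\epsilon=\epsilon_2$.

\begin{definition}\label{def:stat}
A pair $(\hat\pi,\hat U)\in\Pi\times\M$ is an $\epsilon$-stationary point of \eqref{PRW} if
\[
\|\grad_Uf(\hat\pi,\hat U)\|_F\le\epsilon\qquad\text{and}\qquad f(\hat\pi,\hat U)-p(\hat U)\le\epsilon .
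\]
\end{definition}

These conditions do not distinguish maximizing $p$ from minimizing it, and the second is much cheaper.

\begin{proposition}\label{prop:down}
Starting from $U^0\in\M$, let $\pi^t$ minimize $f(\cdot,U^t)$ over $\Pi$, and let $U^{t+1}$ consist of orthonormal eigenvectors for the $k$ smallest eigenvalues of $V_{\pi^t}$. Then $(\pi^t,U^{t+1})$ is $\epsilon$-stationary for some $t\le1/\epsilon$, and $p(U^t)$ is nonincreasing.
\end{proposition}

\begin{proof}
The point $U^{t+1}$ minimizes $f(\pi^t,\cdot)$ on $\M$. Hence the gradient vanishes there, and $0\le f(\pi^t,U^{t+1})-p(U^{t+1})\le p(U^t)-p(U^{t+1})$. The right sides sum to at most $p(U^0)\le1$.
\end{proof}

Such a point is of no use for estimating the maximum in \eqref{PRW}. We therefore also require $p(\hat U)\ge p(U^0)-\epsilon$. The analysis begins with two auxiliary lemmas.

\begin{lemma}[{\cite[Lemma 7]{awr}}]\label{lem:round}
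Let $\pi\in\Sigma$, and let $b'$ be a pair of probability vectors in $\br^n$. In $O(n^2)$ operations one can compute $\tilde\pi=\Round(\pi,b')\in\Sigma$ with $B\tilde\pi=b'$ and $\|\tilde\pi-\pi\|_1\le2\|B\pi-b'\|_1$.
\end{lemma}

\begin{lemma}\label{lem:aux}
For all $\pi\in\X$ and $v\in\SCal$,
\begin{gather}
\eta\|\pi-\pi^\circ\|_1^2\le4\big(D(\pi)+\gamma\big),\label{close}\\
\big|L(\pi,\Retr_U(\xi),w+\omega)-\Phi(U,w)-D(\pi)-\ell(\pi,v)-\tfrac12\ip{Q_\pi\xi}{\xi}\big|\le3\rho^3.\label{expand}
\end{gather}
\end{lemma}

\begin{proof}
By Pinsker's inequality, $D$ is $\eta$-strongly convex for $\|\cdot\|_1$. Hence $0\le D(\frac{\pi+\pi^\circ}2)\le\frac12D(\pi)+\frac12\gamma-\frac\eta8\|\pi-\pi^\circ\|_1^2$. Inequality \eqref{expand} restates \eqref{taylor}.
\end{proof}

To an approximate equilibrium we attach the two numbers
\[
R=\tfrac14D(\bar\pi)+\rho\|G_{\bar\pi}+Q\xi'\|_F+\rho\|B\bar\pi-b\|_1,\qquad E=R-\theta\psi(v').
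\]
We first show that a small $E$ yields a stationary point.

\begin{lemma}\label{lem:stat}
Suppose $E\le6\gamma$. Then $\hat\pi=\Round(\bar\pi,b)$ and $\hat U=\Retr_U(\xi')$ form an $\epsilon$-stationary point, and $\Phi(\hat U,w+\omega')\ge\Phi(U,w)-8\theta^4$.
\end{lemma}

\begin{proof}
By \eqref{norms},
\[
\ell(\bar\pi,v')=\ip{G_{\bar\pi}+Q\xi'}{\xi'}+\ip{B\bar\pi-b}{\omega'}-\ip{Q\xi'}{\xi'}\le R-\tfrac14D(\bar\pi)+2\rho^2 .
\]
Since $0\le D(\bar\pi)\le4R$, it follows that
\begin{equation}\label{psiup}
\psi(v')\le D(\bar\pi)+\ell(\bar\pi,v')\le4R+2\rho^2 .
\end{equation}
Thus $R\le6\gamma+4\theta R+2\theta\rho^2\le8\gamma+R/16$, and so $R\le9\gamma$. Also $\theta\psi(v')=R-E\ge-6\gamma$. With \eqref{rel} and \eqref{close}, these two facts give
\begin{equation}\label{four}
\|G_{\bar\pi}+Q\xi'\|_F\le9\theta^3,\quad \|B\bar\pi-b\|_1\le9\theta^3,\quad
\|\bar\pi-\pi^\circ\|_1\le\sqrt{148}\,\theta\le13\theta,\quad \psi(v')\ge-6\theta^4 .
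\end{equation}

\emph{The gradient.} Lemma \ref{lem:round} gives $\|\hat\pi-\bar\pi\|_1\le18\theta^3$. By \eqref{norms} at the point $\hat U$, and then by \eqref{gradexp},
\begin{align*}
\|\grad_Uf(\hat\pi,\hat U)\|_F&\le18\theta^3+\|G_{\bar\pi}+Q\xi'\|_F+\|Q_{\bar\pi-\pi^\circ}\xi'\|_F+2\rho^2\\
&\le27\theta^3+26\theta\rho+2\rho^2\le54\theta^3\le\epsilon .
\end{align*}

\emph{The plan.} Put $\hat w=w+\omega'$. We apply \eqref{expand} to $v'$, noting that $\frac12|\ip{Q_\pi\xi'}{\xi'}|+3\rho^3\le2\theta^4$. Minimizing over $\pi$ gives
\[
\Phi(\hat U,\hat w)\ge\Phi(U,w)+\psi(v')-2\theta^4\ge\Phi(U,w)-8\theta^4 .
\]
Taking $\pi=\bar\pi$ and using \eqref{psiup} gives
\[
L(\bar\pi,\hat U,\hat w)\le\Phi(U,w)+36\gamma+4\theta^4\le\Phi(U,w)+5\theta^4\le\Phi(\hat U,\hat w)+\theta^3 .
\]
Let $\pi^*\in\Pi$ attain $p(\hat U)$, and let $\tilde\pi=\Round(\pi^*,B\bar\pi)$. Then $\|\tilde\pi-\pi^*\|_1\le18\theta^3$. Because $B\tilde\pi=B\bar\pi$, we have $\tilde\pi\in\X$ for either choice of $\X$. Hence $L(\bar\pi,\hat U,\hat w)\le L(\tilde\pi,\hat U,\hat w)+\theta^3$. The terms containing $\hat w$ cancel, and the entropy terms differ by at most $\theta^3$. Therefore
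\[
f(\hat\pi,\hat U)\le f(\bar\pi,\hat U)+18\theta^3\le f(\tilde\pi,\hat U)+20\theta^3\le p(\hat U)+38\theta^3\le p(\hat U)+\epsilon .\qedhere
\]
\end{proof}

To count the iterations, we show next that $\Phi$ is bounded, and that it increases when $E$ is large.

\begin{lemma}[Boundedness of $\Phi$]\label{lem:bound}
We have $\Phi(U,w)\le p(U)\le1$ for all $U$ and $w$. If $\X=\Pi$, then $w^0=0$ satisfies $\Phi(U^0,w^0)\ge p(U^0)-2\theta^3$. If $\X=\Sigma$, this holds for any $w^0$ that maximizes $\Phi(U^0,\cdot)$ over $[-2,2]^{2n}$ to within $\theta^3$. Given the costs $\|(U^0)^\top z_{ij}\|^2$, such a point can be found in $O(n^2\log(n)\epsilon^{-2})$ operations.
\end{lemma}

\begin{proof}
The first two claims follow from $\Pi\subseteq\X$ and $0\le\eta H\le\theta^3$. For $\X=\Sigma$, the minimax theorem and Lemma \ref{lem:round} give
\[
\max_{\|w\|_\infty\le2}\Phi(U^0,w)=\min_{\pi\in\Sigma}\big\{f(\pi,U^0)+2\|B\pi-b\|_1-\eta H(\pi)\big\}\ge p(U^0)-\theta^3 .
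\]
The second derivative of $\Phi(U^0,\cdot)$ in a direction $\omega$ is $-1/\eta$ times the variance of $\omega_i+\omega_{n+j}$ under \eqref{gibbs}. For $\|\omega\|_\infty\le4$ it lies in $[-64/\eta,0]$. So $m$ Frank--Wolfe steps on the box have error at most $128/(\eta(m+2))$ \cite[Theorem 1]{jaggi}. Each step costs $O(n^2)$, and $m=\lceil128/(\eta\theta^3)\rceil$ steps suffice.
\end{proof}

\begin{lemma}[Increase of $\Phi$]\label{lem:inc}
If $E>6\gamma$, then $\Phi(\Retr_U(\xi),w+\omega)>\Phi(U,w)+2\gamma$.
\end{lemma}

\begin{proof}
Maximizing \eqref{eq} over $u\in\SCal$ gives, for every $u'\in\SCal$,
\[
E+\theta\big[\tfrac14D(\bar\pi')+\ell(\bar\pi',u')\big]\le\gamma+\psi(v)+\ip{Q\xi}{\zeta'} .
\]
The choice $u'=0$ shows that $\psi(v)>0$. For $u'=v/2$ the bracket is at least $\psi(v)/2$, which is positive. Hence
\begin{equation}\label{model}
\psi(v)+\tfrac12\ip{Q\xi}{\xi}\ge E-\gamma>5\gamma .
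\end{equation}
Now let $\pi\in\X$. By \eqref{norms}, Young's inequality, \eqref{close} and \eqref{rel},
\[
\tfrac12\big|\ip{(Q_\pi-Q)\xi}{\xi}\big|\le\rho^2\|\pi-\pi^\circ\|_1\le\frac\eta8\|\pi-\pi^\circ\|_1^2+\frac{2\rho^4}\eta\le\tfrac12D(\pi)+\tfrac52\gamma .
\]
Since $3\rho^3\le\gamma/2$, inequality \eqref{expand} yields
\[
L(\pi,\Retr_U(\xi),w+\omega)-\Phi(U,w)\ge\tfrac12D(\pi)+\ell(\pi,v)+\tfrac12\ip{Q\xi}{\xi}-3\gamma .
\]
Minimize over $\pi\in\X$ and apply \eqref{model}.
\end{proof}

\begin{theorem}\label{thm:outer}
For either choice of $\X$, Algorithm \ref{alg:RLG} stops after at most
\[
2/\gamma=4\log(n)\,\theta^{-5}=O\big(\log(n)\,\epsilon^{-5/3}\big)
\]
iterations. Its output is an $\epsilon$-stationary point of \eqref{PRW}, and $p(\hat U)\ge p(U^0)-\epsilon$.
\end{theorem}

\begin{proof}
If iteration $t$ is reached, then $L_t\ge L_0+t\gamma$. Lemma \ref{lem:bound} gives $L_0\ge p(U^0)-2\theta^3\ge-2\theta^3$ and $L_t\le1+\gamma$. Hence $t+1\le2/\gamma$.

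If $E>6\gamma$ in iteration $t$, then Lemma \ref{lem:inc} gives $L_{t+1}\ge\Phi(U^{t+1},w^{t+1})>\Phi(U^t,w^t)+2\gamma\ge L_t+\gamma$, and the algorithm continues. So $E\le6\gamma$ in the last iteration, and Lemma \ref{lem:stat} applies. It shows that the output is $\epsilon$-stationary, and together with Lemma \ref{lem:bound} that
\[
p(\hat U)\ge\Phi(U^t,w^t)-8\theta^4\ge L_0-\gamma-8\theta^4\ge p(U^0)-3\theta^3 .\qedhere
\]
\end{proof}

It remains to analyze Algorithm \ref{alg:inner}. We first consider a single player.

\begin{lemma}[Regret of one player]\label{lem:regret}
Let $\X=\Sigma$, and let $h^m\in\Hor_U$ be any sequence with $h^{-1}=h^0=0$. Run \eqref{inner} for $N=\lceil96/\theta^2\rceil$ steps from $\pi^0=\pi^\circ$ and $v^0=v^{-1}=0$. Let $(\bar\pi,\bar v)$ be the average of $(\pi^m,v^m)$ over $1\le m\le N$. Then for every $u\in\SCal$,
\begin{multline}\label{regret}
\tfrac14D(\bar\pi)+\ell(\bar\pi,u)-\psi(\bar v)+\frac1N\sum_{m=1}^N\ip{h^m}{\zeta-\xi^m}\\
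\le\frac\gamma5+\frac1N\sum_{m=1}^N\Big(2\tau\|h^m-h^{m-1}\|_F^2-\frac1{8\tau}\|\xi^m-\xi^{m-1}\|_F^2\Big).
\end{multline}
\end{lemma}

\begin{proof}
All $\pi^m$ have positive entries. Define $\|u\|_m^2=\|\zeta\|_F^2+\sum_l(B\pi^m)_l\lambda_l^2$, $d^m=v^m-v^{m-1}$ and $e^m=h^m-h^{m-1}$. The point $\pi^{m+1}$ minimizes
\[
\tfrac14D(\pi)+\ell(\pi,v^m+d^m)+24\tau\KL(\pi\|\pi^m)
\]
over $\Sigma$. The point $v^{m+1}$ maximizes
\[
\ell(\pi^{m+1},u)+\ip{h^m+e^m}{\zeta}-\tfrac1{2\tau}\|u-v^m\|_{m+1}^2
\]
over $\SCal$. Fix $\pi\in\Sigma$ and $u\in\SCal$. The optimality conditions of these two problems give
\begin{align*}
&\tfrac14D(\pi^{m+1})-\tfrac14D(\pi)+\ip{\pi^{m+1}-\pi}{A(v^m+d^m)}\\
&\hspace{8em}\le24\tau\big[\KL(\pi\|\pi^m)-\KL(\pi\|\pi^{m+1})-\KL(\pi^{m+1}\|\pi^m)\big],\\
&\ell(\pi^{m+1},u-v^{m+1})+\ip{h^m+e^m}{\zeta-\xi^{m+1}}\\
&\hspace{8em}\le\tfrac1{2\tau}\big[\|u-v^m\|_{m+1}^2-\|u-v^{m+1}\|_{m+1}^2-\|d^{m+1}\|_{m+1}^2\big].
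\end{align*}
Substitute $v^m+d^m=v^{m+1}-(d^{m+1}-d^m)$ and $h^m+e^m=h^{m+1}-(e^{m+1}-e^m)$. Add the inequalities for $0\le m<N$, and sum by parts, using $d^0=0$ and $e^0=0$. With the conventions $\pi^{N+1}:=\pi$ and $\xi^{N+1}:=\zeta$, and with $K_m:=\KL(\pi^{m+1}\|\pi^m)$, the result is
\begin{align}
&\sum_{m=1}^N\Big[\tfrac14D(\pi^m)+\ell(\pi^m,u)-\tfrac14D(\pi)-\ell(\pi,v^m)+\ip{h^m}{\zeta-\xi^m}\Big]\notag\\
&\quad\le24\tau\KL(\pi\|\pi^\circ)+\frac{\|u\|_0^2}{2\tau}-24\tau\sum_{m=0}^NK_m-\frac1{2\tau}\sum_{m=1}^N\|d^m\|_m^2-\frac{\|u-v^N\|_N^2}{2\tau}\label{sum}\\
&\qquad+\sum_{m=1}^N\ip{\pi^m-\pi^{m+1}}{Ad^m}+\sum_{m=1}^N\ip{e^m}{\xi^{m+1}-\xi^m}+\sum_{m=0}^{N-1}\frac{\|u-v^m\|_{m+1}^2-\|u-v^m\|_m^2}{2\tau}.\notag
\end{align}
We bound the three sums in the last line in turn.

For the first, $|(Av)_{ij}|\le\|\xi\|_F+|\omega_i|+|\omega_{n+j}|$ by \eqref{norms}. Hence $\|Ad^m\|_\infty\le6\rho\le12\tau$ and $\sum_{ij}\pi^m_{ij}(Ad^m)_{ij}^2\le3\|d^m\|_m^2$. Put $Y=-Ad^m/(12\tau)$. The Gibbs variational inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
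\[
\ip{\pi^{m+1}}{Y}\le K_m+\log\sum_{i,j}\pi^m_{ij}e^{Y_{ij}}\le K_m+\ip{\pi^m}{Y}+\sum_{i,j}\pi^m_{ij}Y_{ij}^2 .
\]
Therefore $\ip{\pi^m-\pi^{m+1}}{Ad^m}\le12\tau K_m+\frac1{4\tau}\|d^m\|_m^2$.

For the second, $\ip{e^m}{\xi^{m+1}-\xi^m}\le2\tau\|e^m\|_F^2+\frac1{8\tau}\|\xi^{m+1}-\xi^m\|_F^2$. When $m=N$, the last term is absorbed by $-\|u-v^N\|_N^2/(2\tau)$.

For the third, the numerator is the inner product of $\pi^{m+1}-\pi^m$, whose entries sum to zero, with a matrix whose entries lie in $[0,8\rho^2]$. It is thus at most $4\rho^2\|\pi^{m+1}-\pi^m\|_1$. By $\rho=\theta\tau$ and the inequalities of Young and Pinsker, the $m$-th term is at most
\[
2\rho\theta\|\pi^{m+1}-\pi^m\|_1\le6\tau\|\pi^{m+1}-\pi^m\|_1^2+\frac{\rho^2\theta^2}{6\tau}\le12\tau K_m+\frac\gamma6 .
\]

After these substitutions every $K_m$ has a nonpositive coefficient. Since $\|d^m\|_m\ge\|\xi^m-\xi^{m-1}\|_F$ and $\|u\|_0^2\le3\rho^2$, the right side of \eqref{sum} is at most
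\[
\frac{24}{\theta^2}D(\pi)+\frac32\rho\theta+\frac{N\gamma}6+\sum_{m=1}^N\Big(2\tau\|e^m\|_F^2-\frac1{8\tau}\|\xi^m-\xi^{m-1}\|_F^2\Big).
\]
Divide by $N$. The first term becomes at most $\frac14D(\pi)$, and the next two at most $\gamma/64+\gamma/6\le\gamma/5$. Move $\frac14D(\pi)$ to the left, use the convexity of $D$, and choose $\pi$ to attain $\psi(\bar v)$. This proves \eqref{regret}.
\end{proof}

\begin{lemma}\label{lem:inner}
Algorithm \ref{alg:inner} returns an approximate equilibrium.
\end{lemma}

\begin{proof}
Add \eqref{regret} for the first player to $\theta$ times \eqref{regret} for the second. As $Q$ is self-adjoint,
\[
\ip{h^m}{\zeta-\xi^m}+\theta\ip{h'^{\,m}}{\zeta'-\xi'^{\,m}}=\ip{Q\xi'^{\,m}}{\zeta}-\ip{Q\xi^m}{\zeta'} .
\]
So the left side of the sum is the left side of \eqref{eq}. Let $S$ and $S'$ be the averages of $\|\xi^m-\xi^{m-1}\|_F^2$ and $\|\xi'^{\,m}-\xi'^{\,m-1}\|_F^2$. Since $\|Q\|_{\rm op}\le2$, the right side is at most
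\[
\frac{(1+\theta)\gamma}5+\Big(\frac{8\tau}\theta-\frac1{8\tau}\Big)(S+\theta S').
\]
This is at most $\gamma$, because $64\tau^2\le64\theta^2\le\theta$.
\end{proof}

\begin{theorem}\label{thm:arith}
Algorithm \ref{alg:RLG}, with $\X=\Sigma$ and Algorithm \ref{alg:inner} as its solver, returns an $\epsilon$-stationary point of \eqref{PRW} with $p(\hat U)\ge p(U^0)-\epsilon$. It performs $O(\log(n)\epsilon^{-7/3})$ steps of the form \eqref{inner}, and in total
\begin{equation}\label{ours}
O\big((n^2k+ndk+dk^2)\log(n)\,\epsilon^{-7/3}\big)
\end{equation}
arithmetic operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
Correctness follows from Theorem \ref{thm:outer} and Lemma \ref{lem:inner}. There are $O(\log(n)\theta^{-5})$ games, each with $O(\theta^{-2})$ steps. For $W\in\br^{d\times k}$, all the vectors $W^\top z_{ij}=W^\top x_i-W^\top y_j$ can be formed in $O(ndk+n^2k)$ operations. The same is true of
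\[
V_\pi W=\sum_ix_i\Big(\sum_j\pi_{ij}W^\top z_{ij}\Big)^{\!\top}-\sum_jy_j\Big(\sum_i\pi_{ij}W^\top z_{ij}\Big)^{\!\top}.
\]
Hence $Av$, $G_\pi$, $Q\xi$, the anchor, $L_t$ and the retraction each cost $O(n^2k+ndk+dk^2)$. The initialization in Lemma \ref{lem:bound} and the final rounding are of lower order.
\end{proof}

\begin{remark}
The products in the last proof can be organized in the same way for RBCD. The gain of \eqref{ours} over \eqref{rbcd} is therefore the factor $\epsilon^{-2/3}$ in the number of steps. Its source is visible in Lemma \ref{lem:stat}. Ignoring logarithms, only plans with $D(\pi)=O(\gamma)$ matter, and they lie within $O(\epsilon^{1/3})$ of the anchor. Replacing $Q_\pi$ by $Q$ then changes the gradient by only $O(\epsilon)$ on a ball of radius $\epsilon^{2/3}$, and a step of that length with slope $\epsilon$ gains $\epsilon^{5/3}$. The large curvature caused by the regularization stays inside the concave function $\psi$, which is never expanded.
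\end{remark}

\section{Riemannian Local Game Algorithm with Cutting Planes}\label{sec:cp}

Theorem \ref{thm:outer} does not depend on how the games are solved. In this section we solve them at a cost that is polylogarithmic in $1/\epsilon$. The notation $\tO$ hides powers of $\log(nd/\epsilon)$. We rely on two known results.

\begin{lemma}[{\cite[Theorems 31 and 42]{lsw}}]\label{lem:lsw}
Let $0<\delta<\rho$ and $\kappa=q\rho/\delta$. There is a randomized cutting plane method that queries points $a_m\in\br^q$, receives a vector $g_m\ne0$ for each, and stops with the guarantee that
\[
\{a\in[-\rho,\rho]^q:\ \ip{g_m}{a-a_m}\le0\ \text{for all }m\}
\]
contains no Euclidean ball of radius $\delta$. In expectation it uses $O(q\log\kappa)$ queries and $O(q^3\log^{O(1)}\kappa)$ other operations. Given values and subgradients, it minimizes a convex function over a cube or simplex in $\br^q$, to within $\alpha$ times the range of the function, with the same bounds for $\kappa=q/\alpha$.
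\end{lemma}

\begin{lemma}[{\cite[Theorem 10.16]{flow}, for the complete bipartite graph}]\label{lem:flow}
Let the entries of $M\in\br^{n\times n}$ and the weight $\eta\ge0$ be bounded by a constant. For each fixed $c_0$, the regularized OT problem
\begin{equation}\label{regot}
\min_{\pi\in\Pi}\ \ip{M}{\pi}-\eta H(\pi)
\end{equation}
can be solved with high probability to additive error $\exp(-\log^{c_0}(n^2))$ in time $n^{2+o(1)}$.
\end{lemma}

We recover an equilibrium from the cuts through an accuracy certificate, a technique due to Nemirovski, Onn and Rothblum \cite{nor}. Call $\pi\in\X$ a \emph{response} to $v\in\SCal$ if $\frac12D(\pi)+\ell(\pi,v)\le\psi(v)+\gamma/4$. When $\X=\Pi$, nothing depends on $\omega$, and we delete this component from $\SCal$. The dimension $q$ of $\SCal\times\SCal$ is then at most $\bar q$, where $\bar q=2dk$ for $\X=\Pi$ and $\bar q=2dk+4n$ for $\X=\Sigma$.

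\begin{lemma}\label{lem:cp}
An approximate equilibrium can be computed with $\tO(\bar q)$ responses and $\tO(\bar q(n^2k+ndk)+\bar q^{\,3})$ other operations in expectation.
\end{lemma}

\begin{proof}
Use orthonormal coordinates on $\Hor_U$. They cost $O(d^3)$ to set up and $O(d^2k)$ per conversion. The set $\SCal\times\SCal$ lies in $[-\rho,\rho]^q$ and contains the Euclidean ball of radius $\rho$ about $0$. Run the method of Lemma \ref{lem:lsw} with $\delta=\gamma/(48\sqrt{\bar q})$.

A query outside $\SCal\times\SCal$ is answered by a separating hyperplane. Let $I$ index the other queries $a_m=(v_m,v_m')$. For $m\in I$, compute responses $\pi_m$ to $v_m$ and $\pi'_m$ to $v'_m$, and define $g_m$ by
\[
\ip{g_m}{(u,u')}=-\ell(\pi_m,u)-\theta\ell(\pi'_m,u')-\ip{Q\xi'_m}{\zeta}+\ip{Q\xi_m}{\zeta'} .
\]
By \eqref{norms} and $\|B\pi-b\|_1\le4$, we have $\|g_m\|\le6$. For $a=(u,u')$, let $F_m(a)$ be the left side of \eqref{eq} for the tuple $(\pi_m,v_m,\pi'_m,v'_m)$. The terms containing $Q$ cancel in $\ip{g_m}{a_m}$. The definition of a response and $D\ge0$ therefore give
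\begin{equation}\label{cert}
F_m(a)\le\ip{g_m}{a_m-a}+\gamma/2 .
\end{equation}
If some $g_m$ vanishes, this tuple is an approximate equilibrium and we stop.

Otherwise let the method finish, and take any $a\in\SCal\times\SCal$. The ball of radius $\delta$ about $(1-\delta/\rho)a$ lies in $\SCal\times\SCal$. So it contains a point $\tilde a$ that violates some cut, and the index $m$ of that cut is in $I$. As $\|\tilde a-a\|\le2\sqrt{\bar q}\,\delta$, we obtain $\ip{g_m}{a_m-a}\le12\sqrt{\bar q}\,\delta=\gamma/4$. By the minimax theorem, the convex function
\[
\phi(\beta)=\max_{a\in\SCal\times\SCal}\ \sum_{m\in I}\beta_m\ip{g_m}{a_m-a}
\]
has minimum at most $\gamma/4$ over probability vectors $\beta$. Its range is $O(\rho\sqrt{\bar q})$, and a value and a subgradient cost $O(\bar q\,|I|)$. A second application of Lemma \ref{lem:lsw} finds $\beta$ with $\phi(\beta)\le\gamma/2$ in $\tO(\bar q^{\,3})$ operations. The left side of \eqref{eq} is convex in the tuple. By \eqref{cert}, the $\beta$-average of the tuples is an approximate equilibrium.
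\end{proof}

\begin{theorem}\label{thm:cp}
With the solver of Lemma \ref{lem:cp}, Algorithm \ref{alg:RLG} returns an $\epsilon$-stationary point of \eqref{PRW} with $p(\hat U)\ge p(U^0)-\epsilon$, at the following expected cost.
\begin{enumerate}
\item[(a)] For $\X=\Sigma$, it uses $\tO\big(k(n+dk)^3\epsilon^{-5/3}\big)$ operations.
\item[(b)] For $\X=\Pi$, it solves $\tO(dk\,\epsilon^{-5/3})$ problems \eqref{regot} with $\|M\|_\infty\le2$ to accuracy $\gamma/2$, and uses $\tO\big((n^2dk^2+d^3k^3)\epsilon^{-5/3}\big)$ other operations.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\X$, the function $D(\pi)+2\ell(\pi,v)$ equals $\ip{M}{\pi}-\eta H(\pi)$ plus a constant, for a matrix $M$ that costs $O(n^2k+ndk)$ to form.

For $\X=\Sigma$, the minimizer is proportional to $\exp(-M/\eta)$, so responses are explicit. We find $w^0$ by maximizing $\Phi(U^0,\cdot)$ over $[-2,2]^{2n}$ with Lemma \ref{lem:lsw}, in $\tO(n^3)$ operations.

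For $\X=\Pi$, we may take $M_{ij}=\|U^\top z_{ij}\|^2+4\ip{\xi^\top z_{ij}}{U^\top z_{ij}}$. A solution of \eqref{regot} to accuracy $\gamma/2$ is a response, and for $\xi=0$ it is an anchor.

In both cases, multiply the cost in Lemma \ref{lem:cp} by the number of iterations in Theorem \ref{thm:outer}. For (b), use $nd^2k^2\le n^2dk+d^3k^3$.
\end{proof}

\begin{corollary}\label{cor:cp}
For fixed $k$, an $\epsilon$-stationary point of \eqref{PRW} with $p(\hat U)\ge p(U^0)-\epsilon$ can be computed, with high probability, in $n^2d\,\epsilon^{-5/3}(n/\epsilon)^{o(1)}$ operations.
\end{corollary}

\begin{proof}
In $O(n^2d)$ operations, restrict the problem to the span of the data and the columns of $U^0$. For $U$ with columns in this span, the restriction changes neither $f$ nor its Riemannian gradient. So we may assume $d\le2n+k$.

If $\epsilon\ge\exp(-\log^2n)$, the accuracy $\gamma/2$ is covered by Lemma \ref{lem:flow}, and we apply Theorem \ref{thm:cp}(b). We repeat each call $O(\log(n/\epsilon))$ times and keep the best feasible plan, so that with high probability all calls succeed. If $\epsilon<\exp(-\log^2n)$, then $n\le\exp(\sqrt{\log(1/\epsilon)})=\epsilon^{-o(1)}$, and Theorem \ref{thm:cp}(a) gives the claim. In both cases, restarting a run that exceeds twice the bound on its expected cost turns that bound into one that holds with high probability.
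\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that $O(\log(n)\epsilon^{-5/3})$ convex-concave games suffice to find an $\epsilon$-stationary point of the PRW problem whose value is within $\epsilon$ of the initial value or better. This lowers the exponent $3$ in the arithmetic complexity of RBCD to $7/3$ with closed-form steps, and to $5/3$ with cutting planes. These are worst-case bounds. The constants have not been optimized, the methods have not been tested numerically, and the subroutines of Section \ref{sec:cp} are mainly of theoretical interest. We do not know whether either exponent is optimal.

\end{document}
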